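\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Sl}{\mathcal S}
\newcommand{\Ham}{\mathcal H}
\newcommand{\Crit}{\mathcal C}
\newcommand{\Nb}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\mm}{\mathsf m}
\newcommand{\fin}{\mathrm f}

\begin{document}
\title{A Second-Order Criterion for Exact Synthesis of Discontinuous Optimal Controls via Moment Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a moment relaxation of finite order returns a discontinuous optimal control exactly.
The problems have polynomial data, a fixed horizon, and dynamics and cost that are affine in a box-constrained input.
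The relaxations truncate moments in the state and input, but not in time.
We consider a unique, normal optimal pair whose input fields are independent and commute whenever their switching functions vanish together.
We prove that some relaxation is exact if a penalized second variation is coercive, whatever the arc structure of the control and its contact with the state constraints.
If the state constraints are inactive and the zeros of the switching functions are nondegenerate, it is enough that the second variation be positive on the space generated by impulses at those zeros.
Conversely, with inactive state constraints, accessibility and a regular target, one negative direction in this space leaves a gap at every order.
For bang-bang controls the criterion is the classical second-order test with its switching-rate terms deleted.
As a consequence, finite convergence, which is generic in polynomial optimization, fails on an open set of control problems.
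Under the sufficient conditions, semi-definite programs of size $O(1/\epsilon)$ compute the optimal cost to accuracy $\epsilon$.
\end{abstract}

\section{Introduction}

Optimal controls for systems with bounded actuators often jump.
The maximum principle and second-order tests describe such controls locally, but they do not certify that a solution of a nonlinear problem is globally optimal.
Global bounds come from the linear program over occupation measures \cite{vinter} and its approximation by Semi-Definite Programs (SDPs) \cite{lhpt}.

Building on \cite{majumdar}, Zhao, Mohan and Vasudevan \cite{zmv} extracted polynomial controllers from these SDPs for state-constrained problems whose unique optimal control may be discontinuous.
Their convergence statement is weak and asymptotic, and the rates in \cite{khj,stl} concern only the optimal value.
In their hierarchy one cannot hope for exact recovery, because a polynomial in $(t,x)$ is continuous along every trajectory.
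This obstacle disappears if the moments are kept as functions of time, as in Lamperski, Ghusinga and Singh \cite{lgs}.
Each relaxation is then a convex control problem with finitely many states, and one can ask whether its solution is the true optimal control.

For static polynomial optimization, Nie \cite{nie}, using work of Marshall \cite{marshall}, proved that the standard second-order conditions imply exactness at a finite order. Exactness is therefore generic.
Related results are known for sparse hierarchies \cite{nqtz}, for a motion planning relaxation \cite{graesdal}, and for linear systems with nonconvex input sets \cite{ab}.
We know of no published criterion for nonlinear problems in continuous time with bang-bang or singular controls.

This paper gives one for polynomial problems that are affine in the input.
All results concern a normal optimal pair that satisfies the rank and commutation conditions of Assumption \ref{as:reg}. For a single input these only require the input field not to vanish along the trajectory.
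First, if the pair is unique and a penalized second variation is coercive, then all relaxations of large order return it exactly (Theorem \ref{thm:suff}). State constraints may be active, with arbitrary measures as multipliers.
Second, when the state constraints are inactive, the question is decided by one quadratic form. Positivity is sufficient if the zeros of the switching functions are nondegenerate (Theorem \ref{thm:pos}). Non-negativity is necessary under accessibility and regularity at the target, even if polynomials are replaced by any finite family of analytic functions (Theorem \ref{thm:nec}).
Third, this form omits the positive term that each bang-bang switch contributes to the classical test. Hence the analogue of Nie's theorem fails on an open set of problems, which contains a double integrator problem (Section \ref{sec:di}).
Finally, under the sufficient conditions, a time grid turns the relaxation into an SDP whose size is linear in the inverse accuracy (Theorem \ref{thm:sdp}).

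Several tools are classical: verification functions \cite{krotov} and their local construction from a Riccati inequality \cite{mp}, the dissipation inequality of singular linear-quadratic control \cite{ca}, Goh's transformation \cite{goh}, and Legendre forms \cite{hestenes}.
Conditions close to that of Theorem \ref{thm:pos} are known to imply local optimality \cite{abdl}.
What we add is the passage from such conditions to global certificates of bounded degree, and the proof that the relaxations need them.

Section \ref{sec:prelim} sets up the problem and its relaxations, Section \ref{sec:sv} prepares the second variation, Section \ref{sec:exact} proves the criterion, Section \ref{sec:num} treats finite SDPs, and Section \ref{sec:ex} works out three examples.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $\R_k[x]$ denote the polynomials of degree at most $k$, and let $\nabla$ denote the gradient in $x$. The letters $C$ and $c$ denote positive constants that may change from line to line.

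A curve $v$ of bounded variation (BV) on $[0,T]$, with values in a finite-dimensional space, is extended by $v(0)$ on the left and $v(T)$ on the right.
Its derivative $dv=\dot v\,dt+d^sv$ is a measure on $[0,T]$ with singular part $d^sv$.
A measure \emph{lies in} a closed convex cone if all its values do. Equivalently, its density with respect to its total variation lies in the cone almost everywhere.

\subsection{Problem Formulation}

Let $U=[-1,1]^m$, and let
\[
F=f(t,x)+\sum_{j=1}^m g_j(t,x)u_j,\qquad h=h_0(t,x)+\sum_{j=1}^m h_j(t,x)u_j .
\]
The problem is
\[
J^*=\inf\ \int_0^T h(t,x,u)\,dt+H(x(T))
\quad\text{s.t.}\quad
\begin{aligned}
&\dot x=F(t,x,u),\quad x(0)=x_0,\\
&u(t)\in U,\quad x(t)\in X,\quad x(T)\in X_T .
\end{aligned}
\tag{$OCP$}
\]
The following holds throughout.

\begin{assum}
The problem is feasible, and $F,h,H$ are polynomials. There are finitely many polynomials $c_i,d_i$ with
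\[
X=\{c_i\ge0\ \forall i\},\qquad X_T=\{d_i\ge 0\ (i\in I),\ d_i=0\ (i\in E)\}.
\]
One $c_i$ has the form $\rho_X^2-|x|^2$, and every $c_i$ occurs among the $d_i$ with $i\in I$.
\end{assum}

Let $V(t,x)\in\R\cup\{+\infty\}$ be the optimal cost from $(t,x)\in[0,T]\times X$.
Admissible trajectories are uniformly Lipschitz, and $F,h$ are affine in $u$. Thus every sequence of admissible pairs has a subsequence that converges to an admissible pair, uniformly in the state and weakly in the control, and the costs converge too.
In particular finite optimal costs are attained.

Fix an optimal pair $(x^*,u^*)$, and put
\[
V^*(t)=V(t,x^*(t)),\qquad \xi=x-x^*(t),\qquad w=u-u^*(t).
\]
The state constraints are \emph{inactive} if $c_i(x^*(t))>0$ for all $i$ and $t$. The target is \emph{inactive} if $E=\emptyset$ and $d_i(x^*(T))>0$ for all $i$.
We write $O_l$ for a polynomial in $(\xi,u)$ that vanishes to order $l$ in $\xi$ and whose degree and coefficients are bounded uniformly in $t$.

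\subsection{Relaxations of Liouville's Equation}

Let $Q_k\subset\R_{2k}[x,u]$ be the closed convex cone generated by the products $\gamma q^2$ of degree at most $2k$, where $\gamma\in\{1,c_i,1-u_j^2\}$.
Define $Q_k^\fin\subset\R_{2k}[x]$ in the same way from $1$, $d_i$ $(i\in I)$ and $\pm d_i$ $(i\in E)$.
A family of polynomials, or a polynomial-valued measure, is said to lie in $Q$ if it lies in $Q_k$ for a single $k$. We use $Q^\fin$ likewise.

Let $\K_k$ and $\K_k^\fin$ be the sets of linear functionals $L$ with $L(1)=1$ that are non-negative on these cones.
They are described by the usual moment and localizing matrices, and they are compact because of the ball constraint.
With $\deg F$ taken in $(x,u)$, and for $k$ at least the degrees of the data, the $k$-th relaxation is
\[
\begin{aligned}
r_k=\inf\ &\int_0^T L_t(h)\,dt+L^\fin(H)\\
\text{s.t. }\ &L_t\in\K_k\ \text{ measurable in }t,\qquad L^\fin\in\K_k^\fin,\\
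&L_t(\varphi)=M_t(\varphi):=\varphi(x_0)+\int_0^tL_s(\nabla\varphi\cdot F)\,ds\quad\text{for a.e. }t,\\
&L^\fin(\varphi)=M_T(\varphi),
\end{aligned}
\tag{$R_k$}
\]
where $\varphi$ ranges over $\R_{2k+1-\deg F}[x]$.
Evaluation along an admissible pair is feasible, so $r_k\le J^*$.
We call $(R_k)$ \emph{exact} if $r_k=J^*$ and every minimizer satisfies
\[
L_t(|\xi|^2)=0\quad\text{and}\quad L_t(u)=u^*(t)\qquad\text{for a.e. }t .
\]

The \emph{slack} of a BV curve $v$ of functions of $x$ is the measure
\[
\Sl v=dv+(\nabla v\cdot F+h)\,dt .
\]
When $v$ is absolutely continuous, we identify $\Sl v$ with its density. Such a $v$ is a \emph{subsolution} if $\Sl v\ge0$ on $[0,T]\times X\times U$ and $v(T,\cdot)\le H$ on $X_T$.

\begin{lem}
\label{lem:alg}
The following statements hold, as do their analogues for $X_T$ and $Q^\fin$.
\begin{enumerate}[(i)]
\item A family of polynomials with bounded degrees and coefficients, and with a common positive lower bound on $X\times U$, lies in $Q$.
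\item Given terms $O_2,O_3$ and $\epsilon>0$, there is $C$ with $C|\xi|^2+O_2\in Q$ and $\epsilon|\xi|^2+O_3+C|\xi|^4\in Q$.
\end{enumerate}
\end{lem}

\begin{proof}
By Putinar's theorem \cite{putinar}, each polynomial that is positive on $X\times U$ lies in some $Q_k$.
Compactness of $\K_k$ shows that $1$ is interior to $Q_k$. So the degree in Putinar's theorem is locally bounded, and (i) follows by compactness.
The terms in (ii) are sums of products $\xi_a\pi q$, where $\pi$ is a monomial in $\xi$ of degree one or two, respectively. Apply (i) to the last factor in
\[
\epsilon\xi_a^2+\xi_a\pi q+C\pi^2=\epsilon\Big(\xi_a+\frac{\pi q}{2\epsilon}\Big)^2+\pi^2\Big(C-\frac{q^2}{4\epsilon}\Big).\qedhere
\]
\end{proof}

The first part of the next lemma is a form of Vinter's duality theorem \cite{vinter}.

\begin{lem}
\label{lem:dual}
\hfill
\begin{enumerate}[(i)]
\item At each point of $[0,T]\times X$, $V$ is the supremum of the smooth strict subsolutions.
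\item For each $\epsilon>0$ there is a subsolution $\varphi\in C^1([0,T];\R_{2k}[x])$ with $\varphi(0,x_0)\ge r_k-\epsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $(t_0,a)$. Let $\mu$ range over non-negative measures of mass $T-t_0$ on $[t_0,T]\times X\times U$, and let $\mu_T$ range over probability measures on $X_T$. For smooth $\varphi$ consider
\[
\varphi(t_0,a)+\langle\mu,\Sl\varphi\rangle+\langle\mu_T,H-\varphi(T,\cdot)\rangle .
\]
The supremum over $\varphi$ is finite only if $(\mu,\mu_T)$ satisfies Liouville's Equation.
By the superposition principle \cite[Lemma 3]{hk}, such measures become mixtures of admissible pairs when $u$ is replaced by its conditional mean. This replacement preserves the cost, so the min-sup equals $V(t_0,a)$.
The sets of measures are convex and compact, so the minimax theorem gives
\[
V(t_0,a)=\sup_\varphi\Big[\varphi(t_0,a)+(T-t_0)\min_{[t_0,T]\times X\times U}\Sl\varphi+\min_{X_T}(H-\varphi(T,\cdot))\Big].
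\]
Adding an affine function of time makes $\varphi$ a strict subsolution on $[t_0,T]$, with value at $(t_0,a)$ arbitrarily close to the bracket. Adding a steep nondecreasing function of time that vanishes on $[t_0,T]$ extends strictness to $[0,T]$.

For (ii), apply the same exchange to the weak-$*$ compact set of pairs $(L_\cdot,L^\fin)$ with values in $\K_k\times\K_k^\fin$. These sets contain all point evaluations. Hence $r_k$ is at most the supremum, over $C^1$ curves of test polynomials, of
\[
\varphi(0,x_0)+\int_0^T\min_{X\times U}\Sl\varphi\,dt+\min_{X_T}(H-\varphi(T,\cdot)).
\]
Again add a function of time to $\varphi$.
\end{proof}

\section{The Second Variation}
\label{sec:sv}

This section states the regularity assumption and uses it to remove the control from the second variation.

Put $\Ham=h+p\cdot F$, $A=F_x$ and $B=F_u$. Derivatives of the data are evaluated along the optimal pair unless an argument is shown.
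A \emph{multiplier} consists of
\begin{itemize}
\item non-negative finite measures $\lambda_i$ on $[0,T)$, each concentrated on $\{t:c_i(x^*(t))=0\}$;
\item numbers $\nu_i$, with $\nu_i\ge0$ and $\nu_id_i(x^*(T))=0$ for $i\in I$;
\item a BV curve $p$ such that
\end{itemize}
\[
dp=-\Ham_x\,dt+\sum_i\nabla c_i\,d\lambda_i,\qquad p(T)=\nabla\hat H,\qquad \hat H:=H-\sum_i\nu_id_i .
\]
In addition, the \emph{switching functions} $\phi_j=\Ham_{u_j}$ must satisfy $u_j^*=-\operatorname{sgn}\phi_j$ a.e.\ on $\{\phi_j\ne0\}$.
This is the maximum principle in normal form, with any atom at $T$ included in $\nu$. It implies
\begin{equation}
\label{eq:phiw}
\phi_jw_j=\tfrac12|\phi_j|\,(w_j^2+1-u_j^2)\in Q .
\end{equation}
Let $Z_j$ be the set of times at which a one-sided limit of $\phi_j$ vanishes. It is closed, and $|\phi_j|$ is essentially bounded away from zero outside any neighborhood of it.

\begin{assum}
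\label{as:reg}
The pair $(x^*,u^*)$ has a multiplier, and $B(t)$ has rank $m$ for every $t$. Whenever $Z_i\cap Z_j\neq\emptyset$, the identities $[g_i,g_j]=0$ and $\nabla h_j\cdot g_i=\nabla h_i\cdot g_j$ hold.
\end{assum}

This assumption is in force from now on. The commutation condition is void if $m=1$, or if no two switching functions vanish together.

For $\omega\in L^2(0,T;\R^m)$, let $z$ solve $\dot z=Az+B\omega$ with $z(0)=0$. Put $\mm=dt+\sum_i\lambda_i$ and $I_\nu=E\cup\{i\in I:\nu_i>0\}$. The second variation, a penalty and a norm are defined by
\begin{align*}
\Omega(\omega)&=\int_0^T(z^\top\Ham_{xx}z+2z^\top\Ham_{xu}\omega)\,dt-\sum_i\int z^\top\nabla^2c_i\,z\,d\lambda_i+z(T)^\top\nabla^2\hat H\,z(T),\\
\Pi(\omega)&=\sum_j\int_0^T\phi_j^2\omega_j^2\,dt+\sum_i\int(\nabla c_i\cdot z)^2d\lambda_i+\sum_{i\in I_\nu}(\nabla d_i\cdot z(T))^2,\\
\|z\|_*^2&=\int|z|^2d\mm+|z(T)|^2 .
\end{align*}
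If a BV curve $v$ has gradient $p(t)$ and Hessian $\Theta(t)$ at $x^*(t)$, the product rule gives, at $(x^*,u^*)$,
\begin{equation}
\label{eq:jet}
\begin{gathered}
\nabla\Sl v=dp+\Ham_x\,dt,\qquad \nabla\partial_u\Sl v=(\Theta B+\Ham_{xu})\,dt,\\
\nabla^2\Sl v=d\Theta+(A^\top\Theta+\Theta A+\Ham_{xx})\,dt .
\end{gathered}
\end{equation}

\begin{lem}
\label{lem:normal}
There are open neighborhoods $\Nb_j$ of $Z_j$ in $[0,T]$, a Lipschitz curve of polynomial maps $\eta=\xi+O_2$ in $x$, and a BV curve of polynomials $v_0$ with $v_0(t,x^*(t))=V^*(t)$, such that:
\begin{enumerate}[(i)]
\item $D\eta\,g_j(t,x)=B_j(t)+O_3$ for $t\in\Nb_j$, where $B_j$ is the $j$-th column of $B$.
\item For some bounded symmetric matrices $G(t),G_i(t),G_T$ and terms $\ell_j=O_1$,
\begin{align*}
\Sl v_0&=\Big[\sum_j\phi_jw_j(1+\ell_j)+\tfrac12\xi^\top G\xi+O_3\Big]dt+\sum_i\Big[c_i(x)+\tfrac12\xi^\top G_i\xi+O_3\Big]d\lambda_i,\\
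H-v_0(T)&=\sum_i\nu_id_i(x)+\tfrac12\xi^\top G_T\xi+O_3 .
\end{align*}
\item The form
\[
\tilde\Omega(z)=\int z^\top Gz\,dt+\sum_i\int z^\top G_iz\,d\lambda_i+z(T)^\top G_Tz(T)
\]
satisfies $|\Omega(\omega)-\tilde\Omega(z)|\le C\|z\|_*\Pi(\omega)^{1/2}$. The two forms agree if each $\omega_j$ vanishes outside $\Nb_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $t_0$ and let $J=\{j:t_0\in Z_j\}$. Choose an interval around $t_0$ that meets no other $Z_j$.
For small $\zeta\in\R^n$ put $y=B_J^+\zeta$, where $B_J^+$ is the pseudoinverse, and define
\[
\Xi_t(\zeta)=\exp\Big(\sum_{j\in J}y_jg_j(t,\cdot)\Big)\big(x^*(t)+\zeta-B_Jy\big).
\]
Then $D\Xi_t(0)$ is the identity. Since the fields commute, $D\Xi_t\,B_j=g_j\circ\Xi_t$ for $j\in J$. So the local inverse $\eta$ satisfies $D\eta\,g_j=B_j$.

The form $\sum_{j\in J}(h_j\circ\Xi_t)\,dy_j$ is closed in $y$. Let $-\psi$ be its primitive that vanishes at $y=0$, viewed as a function of $x$. Then $\nabla\psi\cdot g_j+h_j=0$ for $j\in J$.

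Replace $\eta$ and $\psi$ by their cubic Taylor polynomials at $x^*(t)$. Both identities persist up to $O_3$. The coefficients are smooth functions of $(t,x^*(t))$, hence Lipschitz in $t$.
The identities are affine in $(\eta,\psi)$, so we may combine these local choices by a finite partition of unity in time. The identities for the index $j$ then hold on a neighborhood $\Nb_j$ of $Z_j$. This proves (i).

Set
\[
v_0=V^*+\psi+\big(p-\nabla\psi(t,x^*(t))\big)\cdot\eta .
\]
Its gradient at $x^*(t)$ is $p(t)$, and $\Sl v_0=s_t\,dt+\sum_i(\nabla c_i\cdot\eta)\,d\lambda_i$ for a bounded family of polynomials $s_t$ that are affine in $u$.
By \eqref{eq:jet} and the adjoint equation, $s_t=O_2$ at $u=u^*(t)$.
The coefficient of $w_j$ in $s_t$ is $\nabla v_0\cdot g_j+h_j$. It equals $\phi_j+O_3$ on $\Nb_j$. Elsewhere it equals $\phi_j+O_1$, and there $1/\phi_j$ is bounded.
Taylor expansion of $c_i$ and $\hat H$ completes (ii).

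Let $\Theta=\nabla^2v_0(t,x^*(t))$. Integrating $d(z^\top\Theta z)$ and using \eqref{eq:jet} gives
\[
\Omega(\omega)-\tilde\Omega(z)=2\int_0^Tz^\top(\Theta B+\Ham_{xu})\,\omega\,dt .
\]
The $j$-th column of $\Theta B+\Ham_{xu}$ vanishes on $\Nb_j$, so it is at most $C|\phi_j|$ almost everywhere. This proves (iii).
\end{proof}

Suppose now that the state constraints are inactive. Then $\lambda=0$, the $\phi_j$ are Lipschitz, and $\|\cdot\|_*$ is the norm of $(z,z(T))$ in $L^2\times\R^n$.
For $\tau\in Z_j\cap(0,T)$, the \emph{impulse response} $z^{\tau,j}$ is zero before $\tau$, and afterwards solves $\dot z=Az$ with $z(\tau)=B_j(\tau)$. Define
\[
\Crit=\Big\{z\in\overline{\operatorname{span}}\,\{z^{\tau,j}\}\ :\ \nabla d_i\cdot z(T)=0\ \text{ for all }i\in I_\nu\Big\}\subset L^2\times\R^n .
\]
An impulse response is a limit of responses to short pulses. By Lemma \ref{lem:normal}(iii), the restriction of $\tilde\Omega$ to $\Crit$ is therefore independent of the choices made. We denote it by $\Omega$ as well.

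We also need the generalized Legendre--Clebsch matrix
\[
\mathcal R=B^\top\Ham_{xx}B-\Ham_{ux}\tilde B-\tilde B^\top\Ham_{xu}-\frac{d}{dt}(\Ham_{ux}B),\qquad \tilde B=AB-\dot B .
\]
The zeros of the switching functions are called \emph{nondegenerate} if no $\phi_j$ has an isolated zero at $0$ or $T$, and the following holds for every $t_0\in[0,T]$. If the set
\[
J(t_0)=\Big\{j:\ \liminf_{t\to t_0}\frac{|\phi_j(t)|}{|t-t_0|}=0\Big\}
\]
is nonempty, then the principal submatrix of $\mathcal R$ indexed by $J(t_0)$ is uniformly positive definite a.e.\ near $t_0$.
Simple switches qualify. So do singular arcs on whose closure the strengthened Legendre--Clebsch condition holds.

\section{Exactness of Relaxed Problems}
\label{sec:exact}

\subsection{Sufficient Conditions}

The general sufficient condition is that, for some $K,\kappa>0$,
\[
\Omega(\omega)+\frac12\sum_j\int_0^T|\phi_j|\,\omega_j^2\,dt+K\,\Pi(\omega)\ \ge\ \kappa\|z\|_*^2\qquad\text{for all }\omega\in L^2 .
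\tag{$S$}
\]
By Lemma \ref{lem:normal}(iii), replacing $\Omega$ by $\tilde\Omega$ in $(S)$ only changes the constants.
We first construct a certificate of optimality with a quartic error, and then remove the error.

\begin{lem}
\label{lem:local}
If $(S)$ holds, there are $\kappa_0,C_0>0$ and a BV curve of polynomials $v$ with $v(t,x^*(t))=V^*(t)$ such that
\begin{equation}
\label{eq:local}
\begin{aligned}
\sigma&:=\Sl v-(\kappa_0|\xi|^2-C_0|\xi|^4)\,dt\in Q,\\
\sigma_T&:=H-v(T)-\kappa_0|\xi|^2+C_0|\xi|^4\in Q^\fin .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Write $(S)$ for $\tilde\Omega$, with $2\kappa$ on the right. Define
\begin{gather*}
R=\operatorname{diag}\big(\tfrac12|\phi_j|+K\phi_j^2\big),\qquad
P(T)=G_T+K\sum_{i\in I_\nu}\nabla d_i\nabla d_i^\top-\kappa\,\mathrm{Id},\\
\mathcal E=G\,dt+\sum_i(G_i+K\nabla c_i\nabla c_i^\top)\,d\lambda_i-\kappa\,\mathrm{Id}\,d\mm .
\end{gather*}
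For $t<T$ consider the linear-quadratic problem
\[
\inf_\omega\Big\{\int_{[t,T)}z^\top\mathcal E z+\int_t^T\omega^\top R\omega\,ds+z(T)^\top P(T)z(T)\ :\ \dot z=Az+B\omega,\ z(t)=\zeta\Big\}.
\]
Split $z$ into the free response and the response $z_\omega$ from the zero state. Applying $(S)$ to $\omega$ extended by zero shows that the objective is at least $\kappa\|z_\omega\|_*^2-C|\zeta|\,\|z_\omega\|_*-C|\zeta|^2$.
At $\omega=0$ it is at most $C|\zeta|^2$.
So the infimum is a quadratic form $\zeta^\top P(t)\zeta$, with $P$ bounded on $[0,T]$.

Apply the dynamic programming inequality on $[s,t)$ with a constant control $\omega$. For $|\zeta|,|\omega|\le1$ it gives
\[
\zeta^\top\big(P(t)-P(s)+\mathcal E([s,t))\big)\zeta+\int_s^t\big[2\zeta^\top P(t)(A\zeta+B\omega)+\omega^\top R\omega\big]dr\ \ge\ -C(t-s)\,\mm([s,t)).
\]
Taking $\omega=0$ shows that $P(t)+C\mm([0,t))\,\mathrm{Id}$ is nondecreasing, so $P$ is BV. Summing over finer and finer partitions then yields the inequality of measures
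\begin{equation}
\label{eq:lmi}
\begin{pmatrix}dP+\mathcal E+(A^\top P+PA)\,dt&PB\,dt\\ B^\top P\,dt&R\,dt\end{pmatrix}\succeq0 .
\end{equation}

Choose $\epsilon\in(0,1/(2K)]$ such that $|\phi_j|>\epsilon$ a.e.\ outside $\Nb_j$.
Call $j$ \emph{small} at time $t$ if $|\phi_j(t)|\le\epsilon$, and \emph{large} otherwise. Put $\hat w_j=w_j$ for small $j$ and $\hat w_j=0$ for large $j$.
Let $\sigma_0$ be one half of the quadratic form \eqref{eq:lmi} evaluated at $(\eta,\hat w)$. Its values are sums of squares.
By Lemma \ref{lem:normal}(i),
\[
\eta^\top P(\partial_t\eta+D\eta\,F)=\eta^\top P(A\eta+B\hat w)+\sum_{j\text{ large}}w_jO_1+O_3 .
\]
Together with Lemma \ref{lem:normal}(ii), this gives, with new terms $\ell_j=O_1$,
\begin{align*}
\Sl\big(v_0+\tfrac12\eta^\top P\eta\big)=\sigma_0
&+\Big[\sum_{j\text{ small}}\big(\phi_jw_j-\tfrac12R_{jj}w_j^2\big)+\sum_{j\text{ large}}\phi_jw_j(1+\ell_j)+\tfrac\kappa2|\xi|^2+O_3\Big]dt\\
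&+\sum_i\Big[c_i(x)-\tfrac K2c_i(x)^2+\tfrac\kappa2|\xi|^2+O_3\Big]d\lambda_i .
\end{align*}
Here we used that the $\ell_j$ of Lemma \ref{lem:normal} vanishes on $\Nb_j$ by construction.
For small $j$ we have $R_{jj}\le|\phi_j|$, so the corresponding term is in $Q$ by \eqref{eq:phiw}.
The terms with large $j$ and those with $c_i$ are in $Q$ up to $O_3$, because
\begin{equation}
\label{eq:root}
1+\ell=(1+\ell/2-\ell^2/8)^2+O_3\qquad\text{when }\ell=O_1 .
\end{equation}
Now set
\[
v=v_0+\tfrac12\eta^\top P\eta+C_1\sum_i\lambda_i([0,t))\,|\xi|^4 .
\]
The last term adds $C_1|\xi|^4\sum_id\lambda_i+O_3\,dt$ to the slack.
By Lemma \ref{lem:alg}(ii), the coefficient of each $d\lambda_i$ lies in $Q$ for large $C_1$. The same lemma then gives the first inclusion, with $\kappa_0=\kappa/4$.

At the final time,
\[
H-v(T)=\sum_{i\in I_\nu}\big(\nu_id_i(x)-\tfrac K2d_i(x)^2\big)+\tfrac\kappa2|\xi|^2+O_3 .
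\]
For $i\in E$, every polynomial multiple of $d_i$ lies in $Q^\fin$. For the other indices use \eqref{eq:root}. Lemma \ref{lem:alg}(ii) gives the second inclusion.
\end{proof}

\begin{lem}
\label{lem:global}
If the optimal pair is unique and $(S)$ holds, there are $\kappa_1>0$ and a BV curve of polynomials $\hat v$ with
\[
\hat v(0,x_0)=J^*,\qquad \Sl\hat v-\kappa_1|\xi|^2dt\in Q,\qquad H-\hat v(T)-\kappa_1|\xi|^2\in Q^\fin .
\]
\end{lem}

\begin{proof}
Let $v$ be as in Lemma \ref{lem:local}. We take a smooth maximum of $v$ and a subsolution that is effective away from $x^*$.
There is no margin in the singular part of $\Sl v$, so the result cannot simply be approximated by polynomials. Instead we approximate the maximum operation itself, in such a way that $\Sl v$ is only multiplied by squares.

\emph{Step 1: a gap near the trajectory.}
Choose $\rho$ with $C_0\rho^2\le\kappa_0/2$, and let $\bar v(t,x)=v(t+,x)$.
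The jumps of $v$ are non-negative on $X$, so $\bar v$ is upper semicontinuous on $[0,T]\times X$.
Consider an admissible pair that starts at $(t,a)$ with $a\ne x^*(t)$ and stays in the tube $|\xi|\le\rho$. Integrating \eqref{eq:local} along it shows that its cost exceeds $\bar v(t,a)$.

We claim that, for some $r\in(0,\rho)$,
\begin{equation}
\label{eq:gap}
\bar v(t,x)<V(t,x)\qquad\text{whenever }x\in X\text{ and }0<|\xi|\le r .
\end{equation}
Otherwise there are optimal pairs from points $(t_l,a_l)$, with $0<|a_l-x^*(t_l)|\to0$, whose costs are at most $\bar v(t_l,a_l)=V^*(t_l)+o(1)$.
A subsequence converges to an optimal pair from a point $(t,x^*(t))$. By uniqueness, this is the tail of $(x^*,u^*)$. So the trajectories eventually stay in the tube, which is a contradiction.

\emph{Step 2: an outer subsolution.}
The set $\Sigma=\{(t,x):x\in X,\ r/2\le|\xi|\le r\}$ is compact.
By \eqref{eq:gap}, Lemma \ref{lem:dual}(i) and upper semicontinuity, there are finitely many smooth strict subsolutions $\varphi_a$ whose maximum exceeds $\bar v$ on $\Sigma$.
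Put $v_1=\alpha^{-1}\log\sum_ae^{\alpha\varphi_a}$ with $\alpha$ large. Its slack is a convex combination of the $\Sl\varphi_a$. Hence, for some $\delta>0$,
\[
\Sl v_1\ge\delta,\qquad v_1(T,\cdot)\le H-2\delta\ \text{ on }X_T,\qquad v_1\ge\bar v+2\delta\ \text{ on }\Sigma .
\]
The first two inequalities give $v_1(t,x^*(t))\le V^*(t)-2\delta$. So there is $r_1\in(0,r/4)$ with $\bar v>v_1+\delta$ for $|\xi|\le2r_1$.

\emph{Step 3: a smooth maximum.}
Choose a smooth convex $\Psi$ with $\Psi(s)=0$ for $s\le-\delta$, $\Psi(s)=s$ for $s\ge\delta$, and $\Psi'=\chi_0^2$ for a smooth $\chi_0$ with values in $[0,1]$.
Let $\beta(\xi)$ be a smooth cutoff equal to one for $|\xi|\le r/2$ and to zero for $|\xi|\ge r$. Let $\beta_1(\xi)$ be such a cutoff with radii $r_1$ and $2r_1$.
Regard $(t,x,\xi,s)$ as independent variables in a large box, and fix $s_0\ge\max v_1+\delta$. Define
\[
\chi=\beta_1+(1-\beta_1)\,\beta\,\chi_0(s-v_1),\qquad
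\Phi=v_1+\beta^2(s_0-v_1)-\int_s^{s_0}\chi^2\,ds' .
\]
Then $\Phi_s=\chi^2$. For $|\xi|\le r_1$ we have $\chi=1$ and $\Phi=s$.
Near the graph $\{x\in X,\ \xi=x-x^*(t),\ s=\bar v(t,x)\}$ we have
\[
\Phi=v_1+\beta^2\,\Psi(s-v_1),
\]
and this reduces to $v_1$ at points of the graph with $|\xi|\ge r/2$. Put
\[
\mathcal B\Phi=\Phi_t+\Phi_x\cdot F+\Phi_\xi\cdot(F-\dot x^*)+(1-\Phi_s)\,h .
\]
It follows that $\mathcal B\Phi=(1-\chi^2)\,\Sl v_1$ on the graph, and that $\chi=0$ there when $|\xi|\ge r/2$. Thus, on the graph and for $u\in U$,
\begin{equation}
\label{eq:gamma}
\Gamma:=\chi^2(\kappa_0-C_0|\xi|^2)+|\xi|^{-2}\mathcal B\Phi\ \ge\ c>0 .
\end{equation}
On the graph at $t=T$, with $x\in X_T$, we also have
\begin{equation}
\label{eq:gammaT}
\Gamma_T:=|\xi|^{-2}\big(H-\Phi-\beta_1^2\sigma_T\big)\ \ge\ c>0 .
\end{equation}
Indeed, if $|\xi|\le2r_1$ then $\Phi=v$ and $\Gamma_T\ge\kappa_0/2$. Elsewhere $\beta_1=0$, and either $\Phi=v$ with $|\xi|\le r/2$, or $\Phi\le v_1+\delta\le H-\delta$.

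\emph{Step 4: polynomial approximation.}
Write
\[
\chi=1+|\xi|^4a_1,\qquad \beta_1=1+|\xi|^4a_2,\qquad \Phi|_{s=s_0}=s_0+|\xi|^4a_3,
\]
with smooth $a_1,a_2,a_3$. Replace these by polynomials that are close to them in $C^1$ on the box. This defines $\hat\chi$, $\hat\beta_1$ and
\[
\hat\Phi=s_0+|\xi|^4\hat a_3-\int_s^{s_0}\hat\chi^2\,ds' .
\]
Then $(\hat\Phi-s)/|\xi|^4$ is a polynomial that is $C^1$-close to $(\Phi-s)/|\xi|^4$.
Form $\hat\Gamma$ and $\hat\Gamma_T$ as in \eqref{eq:gamma} and \eqref{eq:gammaT}. On the graph they are polynomials in $(x,u)$ with degrees and coefficients bounded in $t$, and they are uniformly close to $\Gamma$ and $\Gamma_T$.
Fix the approximation so that both are at least $c/2$.

Let $\hat v(t,x)=\hat\Phi(t,x,x-x^*(t),v(t,x))$. Then $\hat v(0,x_0)=J^*$. The chain rule for BV curves \cite[Theorem 3.96]{afp} gives
\[
\Sl\hat v=b_t\,\sigma+|\xi|^2\hat\Gamma\,dt,\qquad H-\hat v(T)=\hat\beta_1^2\sigma_T+|\xi|^2\hat\Gamma_T .
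\]
Here $b_t$ is the average of $\hat\chi^2$ over $s=(1-\theta)v(t-,x)+\theta v(t+,x)$, $\theta\in[0,1]$. It is a sum of squares of bounded degree, so $b_t\sigma\in Q$.
Lemma \ref{lem:alg}(i) finishes the proof, with $\kappa_1=c/4$.
\end{proof}

\begin{thm}
\label{thm:suff}
Suppose that the optimal pair is unique and satisfies Assumption \ref{as:reg} and $(S)$. Then $(R_k)$ is exact for all sufficiently large $k$.
\end{thm}

\begin{proof}
Take $k$ so large that each $\hat v(t)$ is a test polynomial and the inclusions of Lemma \ref{lem:global} hold in $Q_k$ and $Q_k^\fin$.
For a feasible point, the product rule applied to $M_t(\hat v(t))$ shows that the objective equals
\[
J^*+\int_0^TL_t\big(\dot{\hat v}+\nabla\hat v\cdot F+h\big)\,dt+\int M_t(d^s\hat v)+L^\fin\big(H-\hat v(T)\big).
\]
The functional $M_t$ is non-negative on test polynomials in $Q_k$ for almost every $t$, and hence for every $t$ by continuity. So the singular term is non-negative, and the objective is at least $J^*+\kappa_1\int L_t(|\xi|^2)\,dt$.
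Thus $r_k=J^*$, and minimizers satisfy $L_t(|\xi|^2)=0$ a.e.

By the Cauchy--Schwarz inequality, $L_t(\xi_aq)=0$ whenever $\deg q\le k$. Therefore $L_t(x)=x^*(t)$, and the moment equation for $\varphi=x$ reads $\dot x^*=F(t,x^*,L_t(u))$.
Since $B$ has rank $m$, we obtain $L_t(u)=u^*(t)$.
\end{proof}

\begin{rem}
The extraction equations of \cite{zmv}, written at a fixed time, ask for $\hat u_t\in\R_k[x]^m$ with $L_t(\hat u_tq)=L_t(uq)$ for all $q\in\R_k[x]$.
For a minimizer of an exact relaxation they reduce to $\hat u_t(x^*(t))=u^*(t)$. So $x^*$ solves the closed-loop equation for every solution of them.
\end{rem}

When the state constraints are inactive, $(S)$ follows from a condition on $\Crit$ alone.

\begin{thm}
\label{thm:pos}
Suppose that the optimal pair is unique and satisfies Assumption \ref{as:reg}, that the state constraints are inactive, and that the zeros of the switching functions are nondegenerate.
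If $\Omega>0$ on $\Crit\setminus\{0\}$, then $(S)$ holds, and $(R_k)$ is exact for all sufficiently large $k$.
\end{thm}

\begin{proof}
If $(S)$ fails, there are $\omega^l$ with $\|z^l\|_*=1$ and
\[
\tilde\Omega(z^l)+\frac12\sum_j\int|\phi_j|(\omega_j^l)^2dt+l\,\Pi(\omega^l)\le\frac1l .
\]
Since $\tilde\Omega$ is bounded, $\int|\phi_j|(\omega^l_j)^2dt\le C$ and $\Pi(\omega^l)\to0$.

Use Goh's variables $y=\int_0^t\omega\,ds$ and $\tilde z=z-By$. They satisfy $\dot{\tilde z}=A\tilde z+\tilde By$ and $\tilde z(0)=0$.
The map $(y,y(T))\mapsto(z,z(T))$ extends to a bounded operator on $L^2\times\R^m$, and $y\mapsto\tilde z$ is compact into the continuous functions.
Since $y=B^+(z-\tilde z)$, Gr\"onwall's inequality bounds $(y^l,y^l(T))$. Pass to a weak limit $(y,\bar y)$, and let $z$ be its image.

We show that $z\in\Crit$. The terminal conditions hold because $\Pi(\omega^l)\to0$.
It remains to show that $(y_j,\bar y_j)$ lies in the closed span of the steps $(\mathbf 1_{[\tau,T]},1)$ with $\tau\in Z_j\cap(0,T)$.
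Let $(\varphi,a)$ be orthogonal to these steps. Then $\psi(t)=a+\int_t^T\varphi\,ds$ vanishes on $Z_j$, including its endpoints $0$ and $T$ if present, as these are not isolated.
The pairing of $(\varphi,a)$ with $(y_j^l,y_j^l(T))$ is $\int\psi\,\omega_j^l\,dt$, and these functionals of $\psi$ are uniformly bounded on $H^1$.
The truncations $\psi_\epsilon=\operatorname{sgn}\psi\,(|\psi|-\epsilon)_+$ converge to $\psi$ in $H^1$ and vanish near $Z_j$. Since $\Pi(\omega^l)\to0$, we have $\int\psi_\epsilon\,\omega_j^l\,dt\to0$.
So $(\varphi,a)$ is orthogonal to $(y_j,\bar y_j)$, as required.

Compactness of $y\mapsto\tilde z$ gives
\[
\tilde\Omega(z^l)=\tilde\Omega(z)+\int_0^T(y^l-y)^\top B^\top GB\,(y^l-y)\,dt+o(1).
\]
Fix $t_0$ and put $J=J(t_0)$. For $j\notin J$ we have $|\phi_j(t)|\ge c|t-t_0|$ near $t_0$. Hence, for $s$ and $t$ on the same side of $t_0$,
\[
|y_j^l(t)-y_j^l(s)|^2\le C\,\Big|\log\frac{t-t_0}{s-t_0}\Big| .
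\]
Together with the $L^2$ bound, this gives equicontinuity away from $t_0$ and a square-integrable majorant. So $y_j^l\to y_j$ strongly in $L^2$ near $t_0$.

For $j\in J$, the matrix $\Theta$ in the proof of Lemma \ref{lem:normal} satisfies $\Theta B_j=-\Ham_{xu_j}$ near $t_0$. Substituting this in $G=\dot\Theta+A^\top\Theta+\Theta A+\Ham_{xx}$ gives $B_J^\top GB_J=\mathcal R_{JJ}$, which is uniformly positive definite.
Covering $[0,T]$ by finitely many such neighborhoods, we find
\[
\frac1l\ \ge\ \tilde\Omega(z^l)\ \ge\ \tilde\Omega(z)+c\|y^l-y\|_{L^2}^2+o(1).
\]
Positivity on $\Crit$ forces $z=0$ and $y^l\to y$ strongly. Then $\|z^l\|_*\to0$, a contradiction.
\end{proof}

\subsection{Necessary Condition}

Call the problem \emph{accessible} if, for times $t$ arbitrarily close to $0$ and to $T$, the states at time $t$ of admissible trajectories contain an open set.
Call the target \emph{regular} if the multiplier is unique, the constraints active at $x^*(T)$ are exactly those in $I_\nu$, and their gradients are independent.
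When the state constraints are inactive, an inactive target is regular.

\begin{thm}
\label{thm:nec}
Let $(x^*,u^*)$ be an optimal pair that satisfies Assumption \ref{as:reg}, with inactive state constraints and a regular target. Suppose that the problem is accessible and that $\Omega(z)<0$ for some $z\in\Crit$.
Then, for every finite-dimensional space $\mathcal D$ of real-analytic functions on $\R^n$,
\[
\sup\{\varphi(0,x_0):\ \varphi:[0,T]\to\mathcal D\text{ is a subsolution}\}<J^* .
\]
In particular, $r_k<J^*$ for every $k$.
\end{thm}

\begin{proof}
The last claim follows from the first by Lemma \ref{lem:dual}(ii).
We may assume that $1\in\mathcal D$. Suppose that subsolutions $v_l$ with values in $\mathcal D$ satisfy $v_l(0,x_0)\to J^*$.

\emph{Step 1: a limit certificate.}
Along any trajectory in $X$, the quantity $v_l+\int h\,dt$ is nondecreasing. So the $v_l$ are uniformly bounded along admissible trajectories, and $v_l(t,x^*(t))\to V^*(t)$.
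By analyticity, the supremum over any ball is a norm on $\mathcal D$. Accessibility therefore bounds $v_l(t_0)$ and $v_l(t_1)$ for some $t_0$ arbitrarily near $0$ and $t_1$ arbitrarily near $T$.

The responses to $u^*$ that start near $x^*(t_0)$ stay in $X$ and fill a tube of fixed radius around $x^*$. Monotonicity along them bounds $v_l$ uniformly on $[t_0,t_1]$.
Hence $\dot v_l\ge-C$ on $X$ for these times. Integrating the non-negative function $\dot v_l+C$ over time and over a ball in $X$ bounds $\int_{t_0}^{t_1}\|\dot v_l\|\,dt$.

By Helly's theorem, a subsequence converges on $(0,T)$ to a locally BV curve $v$. It satisfies $\Sl v\ge0$ on $X\times U$, $v\le V$, and $v(t,x^*(t))=V^*(t)$.

\emph{Step 2: its derivatives.}
The slack of $v$ vanishes along the optimal pair, and $x^*(t)$ is interior to $X$. So the density of the slack has zero gradient and a positive semi-definite Hessian in $x$ there.
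Let $p$ and $\Theta$ be the gradient and Hessian of $v(t+,\cdot)$ at $x^*(t)$. By \eqref{eq:jet},
\begin{equation}
\label{eq:mono}
dp=-\Ham_x\,dt,\qquad d\Theta+(A^\top\Theta+\Theta A+\Ham_{xx})\,dt\succeq0 .
\end{equation}
Also, $u^*(t)$ minimizes $\Ham$ over $U$ for a.e.\ $t$.

Let $t_1<T$ be a continuity point of $v$. For $x$ near $x^*(t_1)$, let $\mathcal J(x)$ be the cost of applying $u^*$ from $(t_1,x)$, and let $Y(x)$ be the final state.
The map $Y$ is a local diffeomorphism, and $x^*(t_1)$ minimizes $\mathcal J-v(t_1,\cdot)$ subject to $Y(x)\in X_T$.
The first-order conditions of this finite-dimensional problem give the transversality condition for $p$. So $p$ belongs to a multiplier, which must be the given one.
The second-order conditions give
\begin{equation}
\label{eq:end}
e(z):=\int_{t_1}^Tz^\top\Ham_{xx}z\,dt+z(T)^\top\nabla^2\hat H\,z(T)-z(t_1)^\top\Theta(t_1)z(t_1)\ \ge\ 0
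\end{equation}
whenever $\dot z=Az$ on $[t_1,T]$ and $\nabla d_i\cdot z(T)=0$ for all $i\in I_\nu$.

\emph{Step 3: the constraint imposed by a zero.}
Let $W_j$ be the $j$-th column of the locally BV matrix $W=\Theta B+\Ham_{xu}$. We claim that
\begin{equation}
\label{eq:W}
W_j(\tau-)=W_j(\tau+)=0\qquad\text{for every }\tau\in Z_j\cap(0,T).
\end{equation}
For a.e.\ $t$ near $\tau$, the absolutely continuous part of the slack at $u=u^*(t)$ is at most $C(1+\|\dot v\|)|\xi|^2$.
Its derivative in $u_j$ is $\phi_j+W_j\cdot\xi+O(|\xi|^2)$.
We can change $u^*_j(t)$ by $+1$ or by $-1$ without leaving $U$, and the slack must remain non-negative. Choosing $\xi$ of length $\delta$ parallel to $W_j$, with the appropriate sign, gives
\[
\delta|W_j(t)|\le C|t-\tau|+C\delta^2(1+\|\dot v(t)\|)
\]
for all $\delta$ below a fixed bound. With $\delta^2=|t-\tau|/(1+\|\dot v(t)\|)$ this becomes
\[
\frac{|W_j(t)|^2}{|t-\tau|}\le C(1+\|\dot v(t)\|).
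\]
The right side is integrable near $\tau$, while $1/|t-\tau|$ is not integrable on either side. This proves \eqref{eq:W}.

\emph{Step 4: the second variation.}
Let $z\in\Crit$ be a finite combination of impulse responses, and take $t_1$ after all the impulses.
Replace the impulses by pulses $\omega^l$ of width $1/l$, with responses $z^l$.
Integrating $d\big((z^l)^\top\Theta z^l\big)$ up to $t_1$ and using \eqref{eq:mono} gives
\[
\Omega(\omega^l)\ \ge\ 2\int(z^l)^\top W\omega^l\,dt+e(z^l).
\]
The $\omega^l$ are bounded in $L^1$ and the $z^l$ in $L^\infty$, so the integral tends to zero by \eqref{eq:W}.
Hence $\Omega(z)\ge e(z)\ge0$ by \eqref{eq:end}.
Such $z$ are dense in $\Crit$, because imposing finitely many continuous linear constraints on a dense subspace preserves density. Thus $\Omega\ge0$ on $\Crit$, a contradiction.
\end{proof}

\subsection{Bang-Bang and Singular Controls}

Suppose that the state constraints are inactive, and that the switching functions vanish only at times $0<\tau_1<\dots<\tau_q<T$. Suppose that at $\tau_a$ only $\phi_{j_a}$ vanishes, with a nonzero derivative.
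The elements of $\Crit$ then solve $\dot z=Az$ from $z(0)=0$, jump by $\alpha_aB_{j_a}(\tau_a)$ at $\tau_a$, and satisfy the terminal conditions. Passing to the limit from pulses gives
\begin{equation}
\label{eq:bb}
\Omega(z)=\int_0^Tz^\top\Ham_{xx}z\,dt+\sum_a\alpha_a\,\Ham_{xu_{j_a}}(\tau_a)\cdot\big(z(\tau_a-)+z(\tau_a+)\big)+z(T)^\top\nabla^2\hat H\,z(T).
\end{equation}
Theorems \ref{thm:pos} and \ref{thm:nec} thus reduce to a test on one matrix of size at most $q$.

\begin{cor}
Suppose in this setting that the optimal pair is unique, $B$ has rank $m$, the problem is accessible and the target is regular.
If \eqref{eq:bb} is nonsingular on $\Crit$, then some $(R_k)$ is exact if and only if \eqref{eq:bb} is positive definite on $\Crit$.
\end{cor}

\begin{rem}
The classical sufficient condition for local optimality \cite{asz} uses the Hessian with respect to the switching times. In the variables $\alpha$ this Hessian is
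\[
\Omega(z)+\frac12\sum_a|\dot\phi_{j_a}(\tau_a)|\,\alpha_a^2 .
\]
Indeed, moving a switch by $s$ gives $|\alpha_a|=2|s|$ and adds $|\dot\phi_{j_a}|s^2$ to $\int\phi\cdot w\,dt$, to leading order.
Theorem \ref{thm:nec} shows that no relaxation can use the second term to offset negativity of the first.
\end{rem}

Jumps between bang and singular arcs behave differently, since optimality alone excludes a negative direction.

\begin{cor}
Suppose that the optimal pair is unique and satisfies Assumption \ref{as:reg}, that the state constraints and the target are inactive, and that the zeros are nondegenerate.
Suppose also that every neighborhood of each point of $Z_j$ meets $\{|u_j^*|<1\}$ in a set of positive measure.
Then $\Omega\ge0$ on $\Crit$. If $\Omega$ has no nonzero null vector in $\Crit$, then $(R_k)$ is exact for all large $k$.
\end{cor}

\begin{proof}
Let $\omega$ be bounded, with $\omega_j$ supported in $\{|u_j^*|\le1-\epsilon\}$ for some $\epsilon>0$.
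For small $|s|$ the control $u^*+s\omega$ is admissible, and it costs $J^*+\frac12s^2\Omega(\omega)+o(s^2)$. So $\Omega(\omega)\ge0$.
By hypothesis such variations approximate every finite combination of impulses. Hence $\Omega\ge0$ on $\Crit$, and Theorem \ref{thm:pos} gives the rest.
\end{proof}

\section{Numerical Implementation}
\label{sec:num}

This section keeps the order fixed and discretizes time.

Split $[0,T]$ into $N$ disjoint intervals $T_i$ of equal length. Fix $D$ larger than the degrees of $F$ and $h$ in $t$.
If $q(t,x,u)$ is a polynomial of degree at most $D$ in $t$ on each $T_i$, let $q_{i,0},\dots,q_{i,D}$ be its Bernstein coefficients there.
For $L_{i,a}\in\K_k$ put
\[
\langle L,q\rangle=\frac{T}{N(D+1)}\sum_{i,a}L_{i,a}(q_{i,a}).
\]
Consider
\[
\begin{aligned}
r_{k,N}=\min\ &\langle L,h\rangle+L^\fin(H)\\
\text{s.t. }\ &L_{i,a}\in\K_k,\qquad L^\fin\in\K_k^\fin,\\
&\varphi(0,x_0)+\langle L,\dot\varphi+\nabla\varphi\cdot F\rangle=L^\fin(\varphi(T)),
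\end{aligned}
\tag{$R_{k,N}$}
\]
where $\varphi$ ranges over continuous curves of test polynomials that are affine on each $T_i$.
For fixed $k$, this SDP has $O(N)$ equations and $O(N)$ blocks of fixed size.
Averaging an admissible pair against the Bernstein basis gives a feasible point with the same cost, so $r_{k,N}\le J^*$.
From a minimizer define, for $t\in T_i$,
\[
\bar L_t=\frac1{D+1}\sum_aL_{i,a},\qquad u_N(t)=\bar L_t(u)\in U .
\]

\begin{thm}
\label{thm:sdp}
Under the hypotheses of Theorem \ref{thm:suff} or Theorem \ref{thm:pos}, there are $k$ and $C$, depending on the problem but not on $N$, such that:
\begin{enumerate}[(i)]
\item $J^*-C/N\le r_{k,N}\le J^*$, and $\int_0^T\bar L_t(|\xi|^2)\,dt+L^\fin(|\xi|^2)\le C/N$.
\item If the state constraints and the target are inactive, then for large $N$ the control $u_N$ is admissible and costs at most $r_{k,N}+C/N$.
\end{enumerate}
\end{thm}

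\begin{proof}
Let $v$ be a BV curve of test polynomials. Let $v_N$ be the continuous curve that starts at $v(0)$ and has slope $dv(T_i)/|T_i|$ on $T_i$. Then $v_N(T)=v(T)$ and
\[
(\Sl v_N)_{i,a}=\frac{\Sl v(T_i)}{|T_i|}+O\big(|T_i|+|dv|(T_i)\big).
\]
Testing with $v_N$ and using compactness of $\K_k$ gives
\begin{equation}
\label{eq:grid}
r_{k,N}=v(0,x_0)+\int\bar L_t(\Sl v)+L^\fin(H-v(T))+O(1/N).
\end{equation}
The choice $v=\hat v$ from Lemma \ref{lem:global} proves (i).

For (ii), Lemma \ref{lem:normal}(ii), Lemma \ref{lem:alg}(ii) and \eqref{eq:root} give
\[
\Sl v_0-\tfrac12\phi\cdot w+C|\xi|^2\in Q,\qquad H-v_0(T)+C|\xi|^2\in Q^\fin .
\]
After increasing $k$, equation \eqref{eq:grid} for $v_0$ and part (i) yield $\int\phi\cdot(u_N-u^*)\,dt\le C/N$.

Next test with $\vartheta(t)x$, where $\vartheta$ falls from one to zero across a single interval, or is identically one. This gives
\[
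\bar L_t(x)=x_0+\int_0^t\bar L_s(F)\,ds+O(1/N),
\]
and the same formula for $L^\fin(x)$ at $t=T$.
By the Cauchy--Schwarz inequality, both $\bar L_t(x)-x^*$ and $\bar L_t(F)-F(t,x^*,u_N)$ are $O(\bar L_t(|\xi|^2)^{1/2})$.
Hence $\tilde x(t)=x_0+\int_0^tF(s,x^*,u_N)\,ds$ satisfies $\|\tilde x-x^*\|_*=O(N^{-1/2})$.
By Gr\"onwall's inequality, the response $x_N$ to $u_N$ is uniformly within $O(N^{-1/2})$ of $\tilde x$.

Thus $\|x_N-x^*\|_*=O(N^{-1/2})$. These curves are uniformly Lipschitz, so they converge uniformly, and $u_N$ is eventually admissible.
Finally, integrate $\Sl v_0\le C(\phi\cdot w+|\xi|^2)$ along $(x_N,u_N)$ and use $H-v_0(T)=O_2$. The cost is at most $J^*+C/N$.
\end{proof}

\section{Examples}
\label{sec:ex}

The following examples are solved by hand. They show a bang-bang jump, a bang-singular jump, and a jump onto a state constraint.

\subsection{Double Integrator}
\label{sec:di}

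Let $\dot x_1=x_2$, $\dot x_2=u$, $x_0=0$, $T=2$ and $X=X_T=\{|x|^2\le16\}$. Take $h=0$ and
\[
H=x_2-x_1-ax_2^2-bx_2^4,\qquad b\ge0,\quad 4a+16b<1 .
\]
All trajectories stay in the interior of $X$, and $x_2(2)-x_1(2)=\int_0^2(t-1)u\,dt$.
Among controls with $x_2(2)=2s$, where $|s|\le1$, the best one switches from $+1$ to $-1$ at time $1+s$. Its cost is
\[
-1+(1-4a)s^2-16bs^4 .
\]
So the unique optimal control switches at time $1$, and the Hessian in the switching time is positive.

Here $\phi=t-1$. The space $\Crit$ is spanned by one impulse response, and \eqref{eq:bb} equals $-2a$ on it.
If $a<0$, then $(R_k)$ is exact for large $k$, even when $b$ makes the problem nonconvex. If $a>0$, then $r_k<J^*$ for all $k$.

\begin{cor}
Fix $0<a<1/4$, $b=0$ and any bound on the degrees. For all sufficiently small perturbations of $x_0$ and of the coefficients of $f,g_1,h_0,h_1,H$, one has $r_k<J^*$ for every $k$.
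\end{cor}

\begin{proof}
All trajectories remain in the interior of $X$. The linearization along $u=0$ remains controllable on every interval, so the problem is accessible.
As the perturbation vanishes, optimal trajectories converge uniformly to the unperturbed one, by compactness and uniqueness. So do their adjoints.
The switching function is therefore uniformly close to $t-1$ and has a zero near $1$.
The value of $\Omega$ on the impulse response at that zero is given by \eqref{eq:bb}, and it is close to $-2a<0$. Theorem \ref{thm:nec} applies.
\end{proof}

\subsection{Dubins Car Model}

Consider the quadratic Taylor model of a car with unit speed,
\[
\dot x_1=1-\theta^2/2,\qquad\dot x_2=\theta,\qquad\dot\theta=u .
\]
Let $x_0=(0,0,1)$ and $T=2$, and let $X=X_T$ be a large ball. Take $h=0$ and $H=-x_1+\theta^2-a(x_2-\frac12)^2$ with $0<a<1/4$.

Let $u^*=-1$ on $[0,1]$ and $u^*=0$ afterwards, so that $\theta^*=(1-t)_+$.
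For any control, $y=\theta-\theta^*$ is non-negative on $[0,1]$, and the excess cost is
\[
\int_0^2\theta^*y\,dt+\frac12\int_0^2y^2dt-a\Big(\int_0^2y\,dt\Big)^2+y(2)^2 .
\]
This is positive unless $y=0$, so $u^*$ is the unique optimum.
We have $\phi=\frac12(1-t)_+^2$ and $\mathcal R=1$. The form $\Omega$ is twice the quadratic part of the excess cost, so it is positive definite.
By Theorem \ref{thm:pos}, $(R_k)$ is exact for large $k$, although the control jumps and the terminal cost has a concave term.

\subsection{An Active State Constraint}

Let $\dot x=u$, $x_0=\frac12$, $T=1$, $X=X_T=\{1-x^2\ge0\}$ and $h=H=-x^2$.
The unique optimal trajectory is $x^*=\min(\frac12+t,1)$.
A multiplier is given by $\nu=1$, $\lambda=dt$ on $[\frac12,1)$, and $p=\phi=(x^*)^2-1$.
Then $\Omega=-2\int_0^{1/2}z^2dt$, while $\Pi$ controls $\int_{1/2}^1z^2dt+z(1)^2$.

Put $R=\frac12|\phi|+K\phi^2$. The Cauchy--Schwarz inequality gives
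\[
\int_0^{1/2}z^2dt\le\Big(\int_0^{1/2}\frac{1/2-s}{R(s)}\,ds\Big)\int_0^{1/2}R\,\omega^2dt .
\]
Since $|\phi(s)|\ge\frac12-s$, the first factor tends to zero as $K\to\infty$.
Hence $(S)$ holds, and Theorem \ref{thm:suff} applies.

\section{Conclusion}

For input-affine polynomial problems with a unique optimal pair satisfying Assumption \ref{as:reg}, a second-order condition guarantees that a moment relaxation of finite order returns the optimal control, including its jumps.
With inactive state constraints, and under the regularity hypotheses above, the condition is sharp except when the form is semi-definite and singular.
It is stronger than the classical test at bang-bang switches, and for this reason finite convergence is not generic.
The proofs give no bound on the order of exactness. They also leave open a necessary condition for active state constraints and the case of a free terminal time.

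\end{document}
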